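\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\tr}[1]{\mathbf{tr}\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hopt}{\hat{H}}

\begin{document}

\title{Swap-Optimal Leader Sets Are Within a Constant Factor of Optimal in Consensus Networks with Noise-Corrupted Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the swap algorithm for choosing $k$ leaders in an $n$-node consensus network in which every agent is disturbed by noise. We prove that if no single swap improves a leader set, then its total steady-state variance is at most $20$ times the minimum. This holds for every connected undirected graph, every $k$, and arbitrary leader gains. The previous guarantee has an additive term that can exceed the minimum by an unbounded factor. The constant $20$ cannot be lowered below $7/2$, and the greedy algorithm admits no such constant. We then analyze the running time. On unweighted graphs, $O(k\log(n/\epsilon))$ swaps suffice for a factor of $20+\epsilon$. Reaching an exact local optimum, however, is PLS-complete and can take $2^{\Omega(\sqrt n)}$ swaps under every rule for choosing them. This answers a question of Mackin and Patterson.
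\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsensus} dynamics allow vehicles, sensors, or clocks to agree on a value using only relative measurements. In the presence of noise, the agreed value drifts unless some agents, the \emph{leaders}, also measure their absolute state. The remaining error is measured by the total steady-state variance $H(S)$, or \emph{network coherence}, where $S$ is the set of leaders. The \emph{leader selection problem} asks for $k$ leaders that attain the minimum $\Hopt$ of this quantity~\cite{PB10,LFJ14}.

The problem is NP-hard~\cite{MS12}, and exact solutions are known in special cases such as one-dimensional networks or very few leaders~\cite{PMD16,FL16}. For general graphs, Lin et al.~\cite{LFJ14} proposed to choose leaders greedily and then to exchange a leader with a follower for as long as this helps. Their experiments indicate that this \emph{swap algorithm} works well.

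The available explanations are based on submodularity~\cite{NWF78}. Clark et al.~\cite{CBP14} used this property for noise-free leaders. Mackin and Patterson~\cite{MP17} established it for noise-corrupted leaders and deduced that the output $S$ of the swap algorithm satisfies
\begin{equation}
H(S)\le \frac{k}{2k-1}\,\Hopt+\frac{k-1}{2k-1}\,B, \label{old.eq}
\end{equation}
where $B=2\max_v H(\{v\})$. They asked whether this bound is tight, and whether the algorithm can take exponentially many iterations. The term $B$ reflects the worst \emph{single} leader and does not shrink as $k$ grows. On a cycle with unit gains, for example, $B=\Theta(n^2)$ while $\Hopt=O(n^2/k)$. Thus (\ref{old.eq}) gives no uniform bound on $H(S)/\Hopt$.

For noise-free leaders, further bounds come from column subset selection~\cite{FL25,YB26}. Through the reduction in~\cite{YB26}, the algorithm of~\cite{GS12} gives a constant factor if the budget may be exceeded by a constant fraction, and a factor of order $k$ otherwise. These results do not concern the swap algorithm. Related problems suggest conflicting answers. Single swaps give a factor of $5$ for metric $k$-median~\cite{A04}, where each client is served by one facility. For A-optimal design, whose objective is the trace of an inverse, as ours is, they can be arbitrarily bad~\cite{MSTX19}.

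In this work, we prove that the swap algorithm always returns a set with
\[
H(S)\le 20\,\Hopt .
\]
There is no additive term, the budget is respected, and the graph, the gains, and the initial set are arbitrary. We also show that essentially the same guarantee is reached after few swaps, although termination can take exponentially many.

Section~\ref{prelim.sec} gives the model and the facts that we use. Section~\ref{analysis.sec} proves the main inequality, and Section~\ref{algorithms.sec} applies it to the algorithm and gives the exponential lower bound. Section~\ref{numex.sec} presents examples that limit what can be proved, and Section~\ref{conclusion.sec} concludes.

\section{Preliminaries}\label{prelim.sec}

\subsection{System Model}
Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, positive edge weights $c_{ij}$, and Laplacian $L$. Node $i$ has a gain $\kappa_i>0$, which it applies if it is a leader. For a nonempty leader set $S$, the dynamics are
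\[
\dot x=-Q_Sx+w,\qquad Q_S=L+D_\kappa D_S ,
\]
where $w$ is unit white noise, $D_\kappa=\mathrm{diag}(\kappa_i)$, and $D_S$ is the diagonal indicator matrix of $S$. Given node weights $m_i\ge0$, the coherence is
\[
H(S)=\lim_{t\to\infty}\sum_{i\in V}m_i\mathbf{E}[x_i^2]=\frac12\sum_{i\in V}m_i\,(Q_S^{-1})_{ii},
\]
and $\Hopt=\min_{1\le|S|\le k}H(S)$. The setting of~\cite{MP17}, in which all $c_{ij}$ and $m_i$ equal $1$ and the gains are arbitrary, is called the \emph{unweighted model}. We write $S-s+o$ for $(S\setminus\{s\})\cup\{o\}$ and $t_+$ for $\max(t,0)$.

\begin{definition}
A leader set $S$ is \emph{swap-optimal} if $H(S-s+o)\ge H(S)$ for all $s\in S$ and $o\notin S$.
\end{definition}

\subsection{Background}
Attach to each $i\in V$ a new pendant node, its \emph{port}, by an edge of weight $\kappa_i$. Let $\bar L$ be the Laplacian of the enlarged graph. For functions on its nodes, let $\En(f,g)=f^T\bar Lg$ and $\En(f)=\En(f,f)$. A function $f$ is \emph{harmonic} at $y$ if $(\bar Lf)(y)=0$.

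For a nonempty node set $U$, let $\Gamma_U$ be obtained by deleting the rows and columns of $\bar L$ indexed by $U$, inverting, and padding with zeros. Then $R(y,U)=\Gamma_U(y,y)$ is the effective resistance from $y$ to $U$. For $v\in U$, let $\psi_{U,v}$ be the function that is harmonic outside $U$, equals $1$ at $v$, and vanishes on $U-v$. The following facts are standard~\cite{LP16,DB13}.
\begin{enumerate}
\item[(F1)] \emph{Maximum principle.} We have $0\le\Gamma_U(y,y')\le\Gamma_U(y,y)$. The functions $\psi_{U,v}$, $v\in U$, are nonnegative and sum to $1$, and each is non-increasing in $U$.
\item[(F2)] \emph{Rank-one update.} If $|U|\ge2$ and $\psi=\psi_{U,v}$, then
\[
\Gamma_{U-v}=\Gamma_U+\psi\psi^T/\En(\psi).
\]
In particular, $\Gamma_{U-v}(\cdot,v)=\psi/\En(\psi)$, and $R(y,U)$ is non-increasing in $U$.
\item[(F3)] \emph{Kron reduction.} The matrix with entries $\En(\psi_{U,u},\psi_{U,v})$, $u,v\in U$, is the Laplacian of a graph on $U$ with nonnegative weights.
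\end{enumerate}
In Section~\ref{analysis.sec}, we identify each leader with its port. Eliminating the ungrounded ports shows that $\Gamma_S$ restricted to $V$ is $Q_S^{-1}$. Hence $H(S)=\frac12\sum_{i\in V}m_iR(i,S)$.

Our lower bound on the running time uses the Max-Cut problem, in which a \emph{flip} moves one vertex across the cut. PLS denotes the class of polynomial local search problems.

\begin{theorem}[\cite{SY91}; {\cite[Theorem 2.1]{MS24}}]\label{cut.thm}
Finding a cut that no flip improves, in a graph with integer weights, is PLS-complete. Moreover, for every $j$ there is a graph with $8j+4$ vertices and integer weights of modulus at most $2\cdot8^{j+1}$, and an initial cut, from which the only improving flip sequence that ends in a local optimum has length $\Omega(3^j)$.
\end{theorem}

In the graphs of~\cite{MS24}, no flip leaves the cut value unchanged. Indeed, inspection of their weights shows that, at each vertex, either one incident weight exceeds the others combined in modulus, or the incident weights divided by their greatest common divisor have an odd sum.

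\section{Leader Selection and Local Optimality}\label{analysis.sec}

Fix a leader set $S$ with $|S|=k\ge2$ and a comparison set $O\not\subseteq S$ with $|O|\le k$. \emph{Throughout this section, $s$ ranges over $S\setminus O$, and $o,o'$ range over $O\setminus S$.} We assume that, for some $\tau\ge0$,
\begin{equation}
H(S-s+o)\ge H(S)-\tau\quad\text{for all } s,o. \label{stable.eq}
\end{equation}

We use three families of nonnegative functions,
\[
g_o=\Gamma_S(\cdot,o),\qquad h_s=\psi_{S,s},\qquad \phi_v=\psi_{S\cup O,v},
\]
and the numbers
\begin{align*}
\gamma_o&=g_o(o), & \eta_{so}&=h_s(o),\\
d_s&=\En(\phi_s), & w_{so}&=-\En(\phi_s,\phi_o).
\end{align*}
By (F1) and (F3), $\sum_s\eta_{so}\le1$, $w_{so}\ge0$, and $\sum_ow_{so}\le d_s$. Note that $\En(f,g_o)=f(o)$ whenever $f$ vanishes on $S$.

The function $z_s=h_s-\phi_s$ vanishes on $S$, is harmonic outside $S\cup O$, and has $(\bar Lz_s)(o)=w_{so}$. Therefore,
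\begin{equation}
z_s=\sum_ow_{so}g_o,\qquad \eta_{so}=\sum_{o'}w_{so'}\Gamma_S(o,o'). \label{z.eq}
\end{equation}
We next define the normalized quantities
\begin{align*}
p_{so}&=w_{so}/d_s, & q_{so}&=w_{so}\gamma_o, & \rho_{so}&=p_{so}\eta_{so},\\
\nu_s&=\textstyle\sum_oq_{so}, & \bar q_o&=\textstyle\sum_sq_{so}, & \bar\rho_o&=\textstyle\sum_s\rho_{so},
\end{align*}
and $\delta_s=1-\sum_o\rho_{so}$. Applying (F1) to (\ref{z.eq}) gives
\begin{equation}
q_{so}\le\eta_{so}\le\min(\nu_s,\ d_s\gamma_o). \label{eta.eq}
\end{equation}
Since $q_{so},\rho_{so}\le\eta_{so}$, we have $\bar q_o,\bar\rho_o\le1$. Also, $\En(z_s)=\sum_ow_{so}\eta_{so}$ and $\En(h_s,z_s)=0$, so
\begin{equation}
\En(z_s)=(1-\delta_s)d_s,\qquad \En(h_s)=\delta_sd_s>0. \label{energy.eq}
\end{equation}

Finally, let $\ip fg=\frac12\sum_{i\in V}m_if(i)g(i)$ and $\|f\|^2=\ip ff$, and put
\begin{align*}
\beta_o&=\|g_o\|^2/\gamma_o, & \alpha&=\max_o\beta_o,\\
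\Lambda_s&=\|h_s\|^2/d_s+\tau, & \Delta&=\textstyle\sum_s(1-\nu_s)_+ .
\end{align*}
By (F2), $\beta_o$ is the benefit of adding the leader $o$ to $S$. The number $\nu_s$ is a fractional count of the members of $O\setminus S$ that rely on $s$, and $\Delta$ measures how far these counts fall below one.

\begin{proposition}\label{swap.prop}
For all $s$ and $o$,
\begin{equation}
\delta_s\beta_o+\frac{2\eta_{so}\ip{h_s}{g_o}}{d_s\gamma_o}\le\Lambda_s. \label{swap.eq}
\end{equation}
Consequently,
\begin{equation}
(\delta_s+2\rho_{so})\beta_o\le\Lambda_s\quad\text{and}\quad\delta_s\alpha\le\Lambda_s. \label{swap2.eq}
\end{equation}
\end{proposition}
\begin{IEEEproof}
We omit the subscripts. Using (F2) to remove $s$ and then to add $o$, we find that $H(S-s+o)-H(S)$ equals
\[
\frac{\|h\|^2}{\delta d}-\frac{\|g+\frac{\eta}{\delta d}h\|^2}{\gamma+\frac{\eta^2}{\delta d}}
=\frac{\gamma\|h\|^2-2\eta\ip hg-\delta d\|g\|^2}{\delta d\gamma+\eta^2}.
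\]
By Cauchy--Schwarz and (\ref{energy.eq}), $\eta^2=\En(z,g)^2\le(1-\delta)d\gamma$. The last denominator is thus at most $d\gamma$, and by (\ref{stable.eq}) the numerator is at least $-\tau d\gamma$. Dividing by $d\gamma$ gives (\ref{swap.eq}). By (\ref{z.eq}), $h\ge wg$ entrywise, so $\ip hg\ge w\gamma\beta$. This gives (\ref{swap2.eq}).
\end{IEEEproof}

We first show that the shortfall $\Delta$, priced at $\alpha$ per leader, is paid for by $H(O)$.

\begin{proposition}\label{deficit.prop}
$\alpha\Delta\le2H(O)+2k\tau$.
\end{proposition}
\begin{IEEEproof}
Fix $s$ with $\nu_s<1$ and omit the subscript $s$. Let $\omega=(1-\nu)/\delta$ and $\hat g_o=d\,g_o$, so that $z=\sum_op_o\hat g_o$. Multiplying (\ref{swap.eq}) by $q_o$ and summing gives
\begin{equation}
d\,\nu\Lambda\ge\sum_op_o\left(\delta\|\hat g_o\|^2+2\eta_o\ip h{\hat g_o}\right). \label{avg.eq}
\end{equation}
Since $\|\delta\hat g_o-(1-\eta_o)h\|^2\ge0$, the term in parentheses is at least
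\[
2\ip h{\hat g_o}-(1-\eta_o)^2\|h\|^2/\delta .
\]
From $\sum_op_o\le1$, $\sum_op_o\eta_o=1-\delta$, and $\eta_o\le\nu$, we get
\[
0\le\sum_o\frac{p_o(1-\eta_o)^2}{\delta}\le\frac{1-(2-\nu)(1-\delta)}{\delta}=2-\omega-\nu .
\]
Substituting into (\ref{avg.eq}) and using $h-z=\phi$,
\begin{align*}
d\,\nu\Lambda&\ge2\ip hz-(2-\omega-\nu)\|h\|^2\\
&=d(\omega+\nu)(\Lambda-\tau)-2\ip h\phi .
\end{align*}
Together with $\delta\alpha\le\Lambda$ and $\omega+\nu\le2$, this yields
\begin{equation}
(1-\nu_s)\alpha\le\omega\Lambda_s\le2\ip{h_s}{\phi_s}/d_s+2\tau. \label{one.eq}
\end{equation}
By (F1) and (F2), $\phi_s(i)/d_s=\Gamma_{(S\cup O)-s}(i,s)\le R(i,O)$ for every $s$ and every $i\in V$. As $\sum_sh_s\le1$,
\begin{equation}
\sum_s\frac{h_s(i)\phi_s(i)}{d_s}\le R(i,O). \label{charge.eq}
\end{equation}
Thus $\sum_s\ip{h_s}{\phi_s}/d_s\le H(O)$, and summing (\ref{one.eq}) over the $s$ with $\nu_s<1$ completes the proof.
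\end{IEEEproof}

A second average of the swap inequalities bounds the total benefit of the nodes in $O\setminus S$.

\begin{proposition}\label{benefit.prop}
If $|O|=k$, then
\[
\sum_o(1+3\bar\rho_o)\beta_o\le3\sum_s\Lambda_s+2\alpha\Delta .
\]
\end{proposition}
\begin{IEEEproof}
Let $N_s=\sum_o\eta_{so}$, $\xi_s=(N_s-1)_+$, and $\lambda_s=\sum_o\sqrt{\rho_{so}}$. By Cauchy--Schwarz, $\lambda_s^2\le N_s\le1+\xi_s$. So, for every $o$,
\[
\delta_s+\xi_s\ge\lambda_s^2-\sum_{o'}\rho_{so'}\ge2\sqrt{\rho_{so}}\left(\lambda_s-\sqrt{\rho_{so}}\right).
\]
Combining this with (\ref{swap2.eq}),
\[
2\lambda_s\sqrt{\rho_{so}}\,\beta_o\le(\delta_s+\xi_s+2\rho_{so})\beta_o\le\Lambda_s+\xi_s\alpha .
\]
We average over $o$ with weights $\sqrt{\rho_{so}}/\lambda_s$ to obtain $2\sum_o\rho_{so}\beta_o\le\Lambda_s+\xi_s\alpha$, which is also true if $\lambda_s=0$.

Now $\sum_sN_s\le|O\setminus S|=|S\setminus O|$ and $N_s\ge\nu_s$, so $\sum_s\xi_s\le\sum_s(1-N_s)_+\le\Delta$. Hence,
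\begin{equation}
2\sum_o\bar\rho_o\beta_o\le\sum_s\Lambda_s+\alpha\Delta. \label{b1.eq}
\end{equation}
Using $|O\setminus S|=|S\setminus O|$ again, and then (\ref{swap2.eq}),
\begin{equation}
\sum_o(1-\bar\rho_o)\beta_o\le\alpha\sum_o(1-\bar\rho_o)=\alpha\sum_s\delta_s\le\sum_s\Lambda_s. \label{b2.eq}
\end{equation}
Adding twice (\ref{b1.eq}) to (\ref{b2.eq}) gives the claim.
\end{IEEEproof}

It remains to cancel the terms $\Lambda_s$. The next two propositions do this one node at a time, without using (\ref{stable.eq}). Fix $i\in V$, and let
\[
e_o=g_o(i)^2/\gamma_o=R(i,S)-R(i,S+o).
\]
Choose $o^*$ to maximize $e_o$, and set
\[
r=R(i,S\cup O),\quad T=R(i,S)-r,\quad \theta=T-e_{o^*}.
\]
Here $r>0$ because $i$ is not a port, and $\theta=R(i,S+o^*)-r\ge0$. The function $\Gamma_S(\cdot,i)-\Gamma_{S\cup O}(\cdot,i)$ is harmonic outside $S\cup O$, so it equals $\sum_og_o(i)\phi_o$. Evaluating it at $i$ gives
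\begin{equation}
T=\sum_o\phi_o(i)g_o(i). \label{T.eq}
\end{equation}
Diminishing returns would say that $T\le\sum_oe_o$. We need the additional slack that arises when no single $o$ accounts for all of $T$.

\begin{proposition}\label{surplus.prop}
$T+\theta T/r\le\sum_oe_o$.
\end{proposition}
\begin{IEEEproof}
Let $U$ be a set of ports that contains $o$, and let $\chi=\psi_{U+i,o}$. The function $\psi_{U,o}-\chi$ vanishes on $U$ and is harmonic outside $U+i$. Its image under $\bar L$ takes the value $\sum_yc_{iy}\chi(y)$ at $i$, where the sum is over neighbors in the enlarged graph. Since $\chi(i)=0$, it follows that
\[
\frac{\psi_{U,o}(i)}{R(i,U)}=\sum_yc_{iy}\,\psi_{U+i,o}(y).
\]
By (F1), the right side is non-increasing in $U$. We compare $U=S\cup O$ with $U=S+o$, for which $\psi_{U,o}=g_o/\gamma_o$:
\[
\frac{\phi_o(i)}{r}\le\frac{g_o(i)}{\gamma_oR(i,S+o)}\le\frac{g_o(i)}{\gamma_o(r+\theta)} .
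\]
Multiplying by $g_o(i)$, summing, and using (\ref{T.eq}) gives $T(r+\theta)/r\le\sum_oe_o$.
\end{IEEEproof}

\begin{proposition}\label{node.prop}
For every $i\in V$,
\begin{align*}
R(i,S)+3\sum_s\frac{h_s(i)^2}{d_s}&\le10R(i,O)\\
&\quad+\sum_o\big(1+3\bar\rho_o+3(1-\bar q_o)\big)e_o .
\end{align*}
\end{proposition}
\begin{IEEEproof}
On the span of the functions $g_o$, define the quadratic form
\[
\Fm(f)=\sum_s\frac1{d_s}\Big(\sum_ow_{so}f(o)\Big)^2 .
\]
Every $f$ in this span vanishes on $S$ and is harmonic outside $S\cup O$. By Cauchy--Schwarz and (F3),
\[
0\le\Fm(f)\le\sum_{s,o}w_{so}f(o)^2\le\En(f).
\]
Thus the symmetric form $2\Fm-\En$ has norm at most one with respect to the inner product $\En$, and so
\begin{equation}
2\Fm(f,f')\le\En(f,f')+\sqrt{\En(f)\En(f')}. \label{form.eq}
\end{equation}

Take $f=\sum_o\phi_o(i)g_o$. Since $g_o=\sum_{o'}g_o(o')\phi_{o'}$ and $\Gamma_S$ is symmetric, $f(o)=g_o(i)$. By (\ref{z.eq}) and (\ref{T.eq}),
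\[
\Fm(f)=\sum_s z_s(i)^2/d_s,\qquad\En(f)=T .
\]
Write $f=f_1+f_2$, where $f_1=(g_{o^*}(i)/\gamma_{o^*})\,g_{o^*}$ is the $\En$-orthogonal projection of $f$ onto $g_{o^*}$. Then $\En(f_1)=e_{o^*}$ and $\En(f_2)=\theta$.

We first bound $\Fm(f_1)$. By (\ref{eta.eq}),
\[
\frac{\eta_{so}^2}{d_s\gamma_o}=\rho_{so}+\frac{\eta_{so}}{d_s\gamma_o}(\eta_{so}-q_{so})\le\rho_{so}+\eta_{so}-q_{so}.
\]
Using (\ref{z.eq}) and summing over $s$,
\begin{equation}
\Fm(f_1)=e_{o^*}\sum_s\frac{\eta_{so^*}^2}{d_s\gamma_{o^*}}\le(\bar\rho_{o^*}+1-\bar q_{o^*})\,e_{o^*}. \label{n1.eq}
\end{equation}
Next, (\ref{form.eq}) gives
\begin{align*}
\Fm(f)-\Fm(f_1)&=\Fm(f_2,f_2+2f_1)\\
&\le\tfrac12\sqrt\theta\left(\sqrt\theta+\sqrt{\theta+4e_{o^*}}\right).
\end{align*}
By Cauchy--Schwarz, the square of the last factor is at most $(\frac13+1)(3\theta+\theta+4e_{o^*})=\frac{16}3T$. Therefore,
\begin{equation}
3\big(\Fm(f)-\Fm(f_1)\big)\le2\sqrt{3\theta T}\le3r+\theta T/r. \label{n2.eq}
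\end{equation}
Finally, $h_s^2-z_s^2\le2h_s\phi_s$, so (\ref{charge.eq}) implies
\begin{equation}
\sum_sh_s(i)^2/d_s\le2R(i,O)+\Fm(f). \label{n3.eq}
\end{equation}
By (\ref{n1.eq})--(\ref{n3.eq}) and $R(i,S)=r+T$, the left side of the claim is at most
\[
6R(i,O)+4r+(T+\theta T/r)+3(\bar\rho_{o^*}+1-\bar q_{o^*})e_{o^*}.
\]
The result follows from $r\le R(i,O)$, Proposition~\ref{surplus.prop}, and $\bar\rho_o+1-\bar q_o\ge0$ for all $o$.
\end{IEEEproof}

\begin{theorem}\label{main.thm}
Let $|S|=|O|=k\ge1$ and $\tau\ge0$. If $H(S-s+o)\ge H(S)-\tau$ for all $s\in S\setminus O$ and $o\in O\setminus S$, then
\[
H(S)\le20H(O)+13k\tau .
\]
\end{theorem}
\begin{IEEEproof}
The claim is immediate if $k=1$ or $S=O$. Otherwise, multiply the inequality of Proposition~\ref{node.prop} by $m_i/2$ and sum over $i\in V$:
\begin{align*}
H(S)+3\sum_s(\Lambda_s-\tau)&\le10H(O)+\sum_o(1+3\bar\rho_o)\beta_o\\
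&\quad+3\alpha\sum_o(1-\bar q_o).
\end{align*}
The last sum equals $\sum_s(1-\nu_s)$, which is at most $\Delta$. When we apply Proposition~\ref{benefit.prop}, the terms $\Lambda_s$ cancel, leaving
\[
H(S)\le10H(O)+5\alpha\Delta+3k\tau .
\]
Proposition~\ref{deficit.prop} completes the proof.
\end{IEEEproof}

Only swaps between $S\setminus O$ and $O\setminus S$ are used, so the theorem also applies when some leaders are fixed or some nodes are ineligible. It extends to noise-free leaders by letting the gains tend to infinity, because $H$ and the smallest admissible $\tau$ both converge.

\subsection*{A note on the proof method.}
Three ingredients come from earlier work. Counting how many optimal facilities rely on each current one is the basis of the $k$-median analysis of Arya et al.~\cite{A04}. Averaging an exchange formula after clearing its denominator is used by Madan et al.~\cite{MSTX19}. The entrywise nonnegativity of inverse grounded Laplacians is the property on which the proof in~\cite{MP17} rests.

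The $k$-median argument does not carry over directly. There, one can arrange to remove only facilities whose clients can be reassigned at a cost proportional to their optimal cost. Here, every node depends on every leader, and removing any leader also harms nodes $i$ for which $R(i,O)$ is negligible. This harm is represented by $z_s$, and it cannot be charged to $H(O)$ node by node. The weights in Propositions~\ref{deficit.prop} and~\ref{benefit.prop} are chosen so that it cancels.

\section{Algorithms}\label{algorithms.sec}

\subsection{Algorithm Descriptions}
The Greedy Algorithm adds $k$ leaders one at a time, each time minimizing $H$. The Swap Algorithm starts from any set of size $k$ and performs improving swaps, in any order, until the set is swap-optimal~\cite{LFJ14,MP17}. Algorithm~\ref{best.alg} is the variant that always takes the best swap and stops after at most $t$ of them.

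\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\SetAlgoNoLine
\Input{$G$, $\kappa$, leader set $S_0$ of size $k<n$, limit $t$}
\Output{Leader set $S$ of size $k$}
$S\gets S_0$\\
\For{$j=1\ldots t$}{
 choose $s\in S$, $o\notin S$ minimizing $H(S-s+o)$\\
 \If{$H(S-s+o)\ge H(S)$}{return $S$}
 $S\gets S-s+o$
}
return $S$
\caption{Best-Swap Algorithm.}\label{best.alg}
\end{algorithm}

A swap changes $Q_S$ by a matrix of rank two. Let $M=\mathrm{diag}(m_i)$. If $Q_S^{-1}$ and $Q_S^{-1}MQ_S^{-1}$ are stored, the Woodbury formula evaluates a swap in $O(1)$ arithmetic operations and updates both matrices in $O(n^2)$. Algorithm~\ref{best.alg} therefore uses $O(n^3+tn^2)$ operations.

\subsection{Performance Bounds}

\begin{theorem}\label{gap.thm}
Let $S$ be a swap-optimal set of size $k$. Then:
\begin{enumerate}
\item $H(S)\le20\Hopt$.
\item $H(S)\le\frac{k+j}{k-j}H(O)$ for every $O$ with $1\le|O|=j<k$.
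\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $H$ is non-increasing, some optimal set has size $k$. The first claim is then Theorem~\ref{main.thm} with $\tau=0$.

For the second, we may assume $O\not\subseteq S$. Then $\Delta\ge|S\setminus O|-\sum_o\bar q_o\ge k-j$, so $\alpha\le2H(O)/(k-j)$ by Proposition~\ref{deficit.prop}. Proposition~\ref{surplus.prop} gives $R(i,S)\le R(i,O)+\sum_oe_o$ for each $i$. Hence $H(S)\le H(O)+j\alpha$, and the claim follows.
\end{IEEEproof}

Since $B\ge2H(S)$, the first claim also shows that (\ref{old.eq}) is not tight for any $k>20$.

\begin{theorem}\label{fast.thm}
The output $S$ of Algorithm~\ref{best.alg} satisfies
\[
H(S)\le20\Hopt+e^{-t/(13k)}H(S_0).
\]
In the unweighted model, suppose that $S_0$ is the greedy set or contains a node of largest gain. Then, for $0<\epsilon<1$, the limit $t=\lceil13k\ln(2n^3/\epsilon)\rceil$ gives $H(S)\le(20+\epsilon)\Hopt$.
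\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{main.thm}, while $H(S)>20\Hopt$, the best swap lowers $H$ by at least $(H(S)-20\Hopt)/(13k)$. The first claim follows by induction.

For the second, let $v$ have the largest gain $\kappa$. In both cases, $2H(S_0)\le2H(\{v\})\le n/\kappa+n^2$. For an optimal set $O$, the all-ones vector shows that the smallest eigenvalue of $Q_O$ is at most $k\kappa/n$, so $2\Hopt\ge n/(k\kappa)$. For a follower $i$, we also have $2\Hopt\ge(Q_O^{-1})_{ii}\ge1/\deg i\ge1/n$. Hence $H(S_0)\le(k+n^3)\Hopt\le2n^3\Hopt$.
\end{IEEEproof}

The next theorem shows that running to termination can be much slower.

\begin{theorem}\label{exp.thm}
In the unweighted model with rational gains, finding a swap-optimal set of a given size is PLS-complete. Moreover, for infinitely many $n$, there is an instance with gains of polynomial bit length, and an initial set, from which every execution of the Swap Algorithm makes $2^{\Omega(\sqrt n)}$ swaps.
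\end{theorem}
\begin{IEEEproof}
The problem is in PLS because $H$ can be evaluated exactly in polynomial time. Consider a Max-Cut instance with $N\ge2$ vertices and integer weights $|\omega_{uv}|\le W$, where non-edges have weight zero. A cut $\sigma\in\{0,1\}^N$ \emph{violates} the pair $\{u,v\}$ if $\omega_{uv}\ge0$ and $\sigma_u=\sigma_v$, or if $\omega_{uv}<0$ and $\sigma_u\ne\sigma_v$. Let $\pi(\sigma)$ be the sum of $|\omega_{uv}|$ over violated pairs. The cut value is a constant minus $\pi(\sigma)$.

\emph{Construction.} For each vertex $u$, create two adjacent \emph{switches} $u^0,u^1$. For each pair $\{u,v\}$, create two \emph{anchors} of degree two. If $\omega_{uv}\ge0$, their neighborhoods are $\{u^0,v^0\}$ and $\{u^1,v^1\}$. Otherwise, they are $\{u^0,v^1\}$ and $\{u^1,v^0\}$. Attach $3N$ leaves to each switch, so that it has degree $d=4N$. The graph is connected and has $n=7N^2+N$ nodes. Set $k=n-N$.

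Choose positive rationals $t_{uv}$ of polynomial bit length with $\big|t_{uv}^2-|\omega_{uv}|\big|\le1/(10N^2)$. Choose the gains so that $1/(\deg i+\kappa_i)$ equals $\epsilon t_{uv}$ for the two anchors of $\{u,v\}$, and equals $\epsilon^3$ for every other node. Below, $O(\cdot)$ hides factors polynomial in $N$ and $W$, and $1/\epsilon$ is a sufficiently large polynomial in $N$ and $W$. The gains are then positive and have polynomial bit length.

Let $F=V\setminus S$ be the set of $N$ followers, and let $L_F$ be the corresponding principal submatrix of $L$. Call $F$ \emph{valid} if $F=\{u^{\sigma_u}\}_u$ for some cut $\sigma$. Extending the unit electrical flow from a node to $S$ through the port edges adds energy at most $1/\min_i\kappa_i$. By Thomson's principle,
\begin{equation}
0\le\tr{Q_S^{-1}}-\tr{L_F^{-1}}\le n/\min_i\kappa_i=O(\epsilon). \label{zero.eq}
\end{equation}

\emph{Invalid sets.} We always have $\tr{L_F^{-1}}\ge\sum_{i\in F}1/\deg i\ge N/d$, with equality when $F$ is valid; compare~\cite[Lemma 4]{MS12}. An invalid $F$ misses both switches of some vertex $u$.

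Suppose first that $F$ contains an anchor or a leaf. Removing that node from $F$ lowers $\tr{L_F^{-1}}$ by at least $1/2$. By the update (F2), then adding $u^0$ to $F$ raises it by at most $N/(d-N)=1/3$, because the function $\psi$ is at most one, is supported on $N$ nodes, and has energy at least $d-N$. Otherwise, $F$ consists of switches and contains both $v^0$ and $v^1$ for some $v$. Replacing $v^1$ by $u^0$ saves $2d/(d^2-1)-2/d>d^{-3}$.

In either case, one swap lowers $\tr{L_F^{-1}}$ by at least $d^{-3}$, and so $\tr{L_F^{-1}}\ge N/d+d^{-3}$. By (\ref{zero.eq}), no invalid set is swap-optimal, and no improving swap leads from a valid set to an invalid one.

\emph{Valid sets.} The Neumann series expresses $\tr{Q_S^{-1}}$ as the sum, over closed walks $i_0,\dots,i_\ell=i_0$, of $\prod_{j=0}^{\ell}1/(Q_S)_{i_ji_j}$. When $F$ is valid, no two followers are adjacent, so at least $\ell/2$ of the factors belong to leaders and are $O(\epsilon)$. The walks that have three or more leader factors, or that visit a leader other than an anchor, therefore contribute $O(\epsilon^3)$ in total.

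The remaining walks have the forms $(f)$, $(a)$, $(f,a,f)$, $(a,f,a)$, and $(f,a,f',a',f)$, with followers $f,f'$ and anchors $a,a'$. Each switch of $u$ is adjacent to exactly one anchor of each pair $\{u,v\}$. Thus the total contribution of these walks is independent of $\sigma$, except for the last form with $f\ne f'$. In that case $a=a'$, and there are exactly two such walks for each violated pair. Hence, for a constant $C$ independent of $\sigma$,
\[
\tr{Q_S^{-1}}=C+\frac{2\epsilon^2}{d^3}\sum_{\{u,v\}\text{ violated}}t_{uv}^2+O(\epsilon^3).
\]
For our choice of $\epsilon$, the quantity $d^3(\tr{Q_S^{-1}}-C)/(2\epsilon^2)$ is within $1/4$ of the integer $\pi(\sigma)$.

The swaps between valid sets are exactly the flips. A flip that lowers $\pi$ lowers $H$, and a flip that raises $\pi$ raises $H$. So every swap-optimal set encodes a locally optimal cut, and PLS-completeness follows from Theorem~\ref{cut.thm}. For the graphs in the second part of that theorem, every flip changes $\pi$. The Swap Algorithm must then follow the unique improving flip sequence, whose length is $2^{\Omega(N)}=2^{\Omega(\sqrt n)}$.
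\end{IEEEproof}

Analogous hardness results for facility location and discrete $k$-means are due to Brauer~\cite{B16}.

\section{Numerical Example}\label{numex.sec}

Take two paths $a_1a_0a_2$ and $b_1b_0b_2$ with unit edge weights, and join $a_0$ to $b_0$ by an edge of large integer resistance. Let $k=3$, and for now let leaders be noise-free. Fix a small rational $t>0$. The node weights are $1$ at $a_1$ and $a_2$, $2-2t$ at $a_0$, $3-2t$ at $b_1$ and $b_2$, and $t$ at $b_0$.

Table~\ref{ex.tab} lists $2H$ in the limit where the joining resistance tends to infinity. It covers the set $S=\{a_1,a_2,b_0\}$, all of its swaps up to symmetry, and a better set $O$. For a large enough finite resistance, every swap makes $S$ strictly worse, while $H(S)/H(O)$ can be made arbitrarily close to $7/2$ by taking $t$ small.

\begin{table}[h]
\centering
\caption{A swap-optimal set with ratio close to $7/2$.}\label{ex.tab}
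\begin{tabular}{llll}
\hline
Leader set & Path $a$ & Path $b$ & $2H$\\
\hline
$S=\{a_1,a_2,b_0\}$ & $1-t$ & $6-4t$ & $7-5t$\\
$S-a_1+a_0$ & $1$ & $6-4t$ & $7-4t$\\
$S-a_1+b_1$ & $4-2t$ & $3-2t$ & $7-4t$\\
$S-b_0+b_1$ & $1-t$ & $6-3t$ & $7-4t$\\
$S-b_0+a_0$ & $0$ & $\infty$ & $\infty$\\
$O=\{a_0,b_1,b_2\}$ & $2$ & $t/2$ & $2+t/2$\\
\hline
\end{tabular}
\end{table}

The example transfers to the unweighted model. For a large multiple $\ell$ of the denominator of $t$, replace each edge of resistance $\varrho$ by a path of $\varrho\ell$ edges. Attach $m_i\ell^2$ leaves to each original node $i$, and give the original nodes gain $1$. For every nonempty set of original nodes, the new coherence divided by $\ell^3$ tends to the old coherence as $\ell\to\infty$. With $\ell$ fixed, give all new nodes a sufficiently small gain. Swapping in a new node is then arbitrarily close to deleting a leader, which strictly increases $H$. Thus the constant in Theorem~\ref{gap.thm} cannot be less than $7/2$, even for unweighted trees and $k=3$.

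Now apply the same transformation to a star with three unit edges, weight $1$ on each leaf, and weight $0$ at the center, again with $k=3$. In the star, a single leader gives $2H=3$ at the center and $2H=4$ at a leaf. The Greedy Algorithm therefore takes the center first and must omit one of the three leaves. Its output has $2H\ge(1-o(1))\ell^3$, whereas the three leaves give $2H=o(\ell^3)$. So the Greedy Algorithm has no constant-factor guarantee, as is also known for shortest-path group closeness~\cite{STW26}.

\section{Conclusion}\label{conclusion.sec}

We have shown that every swap-optimal leader set has coherence within a factor of $20$ of the optimum, for all connected undirected networks and all gains. In the greedy-then-swap method of~\cite{LFJ14}, it is therefore the swap phase that secures a constant factor. On unweighted graphs, $O(k\log n)$ best swaps are enough for this, while running the Swap Algorithm to termination from an unfavorable start can take exponential time. We have not determined the exact worst-case ratio, which lies between $7/2$ and $20$.

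\end{document}
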